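# The Price of Simultaneously Least Favorable Experiments

Claude

*Autonomous unpublished manuscript*

## Sharp Rates for All Finite Loss Matrices

**Summary.** Buja found contaminated experiments which are least favorable for classification simultaneously over a restricted set of priors, and asked how far this can be generalized. We look for one experiment whose Bayes risk is, at every prior, at least the worst Bayes risk under $\varepsilon$-contamination, and we allow it to lie in a larger neighborhood. For every finite loss matrix without a uniformly best decision, we determine the order of the radius needed in the worst case over the underlying model. If two adjacent decisions differ in their losses at three or more parameter values, this radius does not tend to zero with $\varepsilon$. Otherwise it has the exact order $\varepsilon^{d/(2d-1)}$, where the integer $d$ is read off from the loss matrix. Every $d\ge1$ occurs, namely for classification with lists of length $d$.

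**Contents**

1. Introduction
2. Pairwise Loss Functions
3. The Lower Bounds
4. Mixtures of Standard Loss Functions
5. The Upper Bound
6. List Classification and Other Examples

## 1. Introduction

For two hypotheses, Huber [7] and Huber and Strassen [8] showed that a contamination neighborhood contains a pair of distributions which is least favorable for all priors at once. Buja [2, 3] took up the case of finitely many hypotheses. His Theorem 6.6 in [3] provides a simultaneously least favorable experiment under two restrictions:

a) the loss function is that of classification;

b) the priors range over a neighborhood on which the classical procedure does not break down.

He left open how much of this can be generalized. Hable [5] extended the abstract existence criterion of [2] to coherent upper previsions. Fauß, Zoubir and Poor [4] showed by example that, with more than two hypotheses, the least favorable distributions depend on the criterion. These results do not measure how badly existence fails, or how the failure depends on the loss function. We will do so by the amount by which the neighborhood has to be enlarged. Rescaling the radius is also used by Vallinayagam, Pensia and Jog [11], to compare sample complexities of binary tests under different contamination models.

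Let $\Theta=\{1,\dots,n\}$. We identify a decision with its vector of losses, so that a loss matrix is a finite set $W\subset\mathbb R^\Theta$. A prior is any vector $\alpha\ge0$; we do not normalize. Products of vectors are taken componentwise. An experiment $Q=(Q_\theta)$ with density vector $q$ has the minimal Bayes risk
$$B_\alpha(Q)=\int k(\alpha q),\qquad\text{where } k(y)=\min_{a\in W}\langle a,y\rangle .$$
On the sample space of a model $P=(P_\theta)$, consider the contamination and total variation neighborhoods
$$\mathcal N_\varepsilon(P)=\{Q\mid Q_\theta\ge(1-\varepsilon)P_\theta\ \forall\theta\},$$
$$\mathcal T_\varepsilon(P)=\{Q\mid \sup_A|Q_\theta(A)-P_\theta(A)|\le\varepsilon\ \forall\theta\}.$$
The first is contained in the second. We say that $R$ *majorizes* a set of experiments if $B_\alpha(R)\ge B_\alpha(Q)$ for all $Q$ in the set and **all** priors $\alpha$. Put
$$\rho_W(\varepsilon)=\inf\{\varepsilon'\in[0,1]\mid\text{for every }P,\text{ some }R\in\mathcal N_{\varepsilon'}(P)\text{ majorizes }\mathcal N_\varepsilon(P)\}.$$
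The value $\varepsilon'=1$ is always possible, by an experiment with identical components. The value $\varepsilon'=\varepsilon$ corresponds to a simultaneously least favorable experiment in the sense of [3]. For $n=2$ we thus have $\rho_W(\varepsilon)\le\varepsilon$.

Call $W$ *pairwise* if any two decisions whose Bayes regions share a wall differ in their losses at just two parameter values. Such a matrix has a *displacement number* $d$. It is the largest size of a minimal set of hypotheses whose inclusion in a prior raises the loss of the Bayes decision at a hypothesis already present. Precise definitions are in Sect. 2. Our result (Theorem 6.1) is that, unless $W$ has a uniformly best decision,
$$\rho_W(\varepsilon)\asymp\begin{cases}\varepsilon^{d/(2d-1)}&\text{if }W\text{ is pairwise},\\[2pt] 1&\text{otherwise},\end{cases}$$
with constants depending on $W$ only. The same holds for total variation neighborhoods.

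The possible exponents are therefore $1,\frac23,\frac35,\frac47,\dots$ and $0$. For classification, restriction b) can be removed at the cost of a constant factor in $\varepsilon$. For the task of excluding one of three hypotheses, the radius must already grow to order $\varepsilon^{2/3}$. For classification among three or more hypotheses with a nontrivial option to abstain, no vanishing radius suffices.

Sect. 3 constructs the examples for the lower bounds, and Sects. 4 and 5 show that there are no worse ones. There we use two ideas of [3]: mixing standard loss functions over priors, and decision-censoring. The main new step is a bound on the total weight of those priors for which censoring is not free of cost.

## 2. Pairwise Loss Functions

We write $|y|=\sum y_\theta$ and $\mathbf 1=(1,\dots,1)$. The unit vectors are $e_i$, and $y_S$ is $y$ with the coordinates outside $S$ set to zero. Inequalities between vectors, strict ones included, hold in every coordinate. The letters $c,C$ denote positive constants which depend only on $W$ and may change from line to line.

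A decision $a$ is *Bayes* for $y$ if $\langle a,y\rangle=k(y)$. It is *essential* if the set of such $y\ge 0$ has dimension $n$. Two essential decisions are *adjacent* if the set of $y>0$ for which both are Bayes has dimension $n-1$.

**Definition.** *$W$ is pairwise if adjacent decisions differ in exactly two coordinates.*

Equivalently, there is a finite set $\Gamma\subset(0,\infty)$ such that $k$ is linear on each cell into which the hyperplanes $y_j=\gamma y_i$ ($i\ne j$, $\gamma\in\Gamma$) cut the positive orthant. We fix such a $\Gamma$, containing $1$ and closed under inversion. A vector $y>0$ is *generic* if it lies on none of these hyperplanes.

This kind of condition is familiar from substitutes in demand theory [1] and from polyhedra whose edge vectors have support at most two [9]. The next lemma is a version of known facts on supermodular functions; cf. [10]. We use the following form of the standard loss function of [3]:
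$$\ell_i(y)=\min\{a_i\mid a\text{ is Bayes for }y\}\qquad(y\ge0,\ y_i>0).$$
It is the right partial derivative of $k$ with respect to $y_i$.

**Lemma 2.1.** *Let $W$ be pairwise.*

1) *Let $y_i,y_i'>0$. If $y_j>\gamma y_i$ implies $y_j'>\gamma y_i'$ for all $j\neq i$ and $\gamma\in\Gamma$, then $\ell_i(y)\le\ell_i(y')$. In particular, this holds if $y/y_i\le y'/y_i'$.*

2) *If $y$ is generic and $a$ is Bayes for $y_S$, then $a_i=\ell_i(y_S)$ for all $i\in S$.*

3) *A decision which is Bayes for $y$ and $y'$ is Bayes for their componentwise maximum $y\vee y'$.*

*Proof.* When a single hyperplane is crossed, the gradient of $k$ changes by a multiple of its normal. Hence $\partial_ik$ is unaffected by hyperplanes not involving $i$. By concavity, it does not decrease when $y_j/y_i$ increases through $\gamma\in\Gamma$. At generic points we thus have
$$\partial_ik(y)=\varphi_i(\nu(y)),\qquad \nu_j(y)=\#\{\gamma\in\Gamma\mid\gamma y_i<y_j\}\quad(j\neq i),$$
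with $\varphi_i$ nondecreasing. The formula
$$k(y+se_i)-k(y)=\int_0^s\varphi_i(\nu(y+te_i))\,dt$$
extends by dominated convergence from generic $y$ to all $y\ge0$ with $y_i>0$. For small $t>0$ we have $\nu(y+te_i)=\nu(y)$. So $\ell_i(y)=\varphi_i(\nu(y))$, which gives 1).

At the point $y_S$ of 2), $\nu$ is unchanged for small $t$ of either sign. The partial derivative therefore exists, and every upper tangent has it as its $i$-th coordinate.

The formula also shows that $k$ has increasing differences, and hence is supermodular. In 3) we get
$$k(y\vee y')+k(y\wedge y')\ge k(y)+k(y')=\langle a,y\vee y'\rangle+\langle a,y\wedge y'\rangle .$$
Since $k\le\langle a,\cdot\rangle$, the assertion follows. □

**Definition.** *Let $W$ be pairwise, $y$ generic, and $H,J\subset\Theta$ disjoint. We say that $J$ displaces $H$ at $y$ if $\ell_h(y_{H\cup J})>\ell_h(y_H)$ for some $h\in H$. The displacement number $d(W)$ is the largest cardinality of an inclusion-minimal displacing set $J$, over all $y$ and $H$. It is $0$ if there are no such sets.*

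The numbers $\ell_h(y_S)$ are locally constant at generic $y$, so $d(W)$ does not depend on the choice of $\Gamma$. Suppose that no decision is uniformly best. For generic $y$ we then have $\ell_h(y)>\min_{a\in W}a_h=\ell_h(y_{\{h\}})$ for some $h$. Thus $1\le d(W)\le n-1$.

We will censor decisions as follows. Let $x$ be generic, and let $H$ and $L=\Theta\setminus H$ be nonempty. All Bayes decisions for $x_H$ have the same losses on $H$. Their restrictions to $L$ form a loss matrix $W'$ with parameter set $L$, which we call the *reduction* of $W$ by $x_H$.

**Lemma 2.2.** *A reduction $W'$ of a pairwise $W$ is pairwise with the same $\Gamma$, and $d(W')\le d(W)$.*

*Proof.* Let $y$ range over a bounded set of priors on $L$, and let $M$ be large. A decision is Bayes for $Mx_H+y$ iff it is Bayes for $x_H$ and its restriction is Bayes for $y$ in $W'$. If $y$ is generic on $L$, then $Mx_H+y$ is generic for large $M$. The first assertion follows. Moreover, $J$ displaces $H'$ at $y$ in $W'$ iff it displaces $H\cup H'$ at $Mx_H+y$ in $W$. □

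## 3. The Lower Bounds

In both examples the experiments to be majorized come from contamination only, while the majorizing experiment may use a whole total variation neighborhood.

**Proposition 3.1.** *If $W$ is not pairwise, there are $c>0$ and a model $P$ on two points such that, for every $\varepsilon>0$, no $R\in\mathcal T_c(P)$ majorizes $\mathcal N_\varepsilon(P)$.*

*Proof.* Adjacent decisions cannot differ in only one coordinate. So there are adjacent $a,a'$ for which the support $S$ of $w=a-a'$ has at least three elements. Let $\Omega$ be the relative interior of their common wall. It is an open cone in $w^\perp$ consisting of positive vectors. Fix $y\in\Omega$.

Since $|S|\ge3$, the equation $\langle w,yu\rangle=0$ has a solution $u$ which is not constant on $S$. Scale it so that $y(\mathbf 1\pm u)\in\Omega$, and put $p(\pm)=(\mathbf 1\pm u)/2$.

For $\alpha\in\Omega$ close to $y$ there is $u'$ close to $u$ with $\langle w,\alpha u'\rangle=0$. The experiment $q(\pm)=(\mathbf 1\pm u')/2$ then belongs to $\mathcal N_\varepsilon(P)$, and $\alpha q(\pm)\in\Omega$. A majorizing $R$ must therefore satisfy
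$$\sum_{x=\pm}\min\bigl(\langle a,\alpha r(x)\rangle,\langle a',\alpha r(x)\rangle\bigr)\ge B_\alpha(R)\ge B_\alpha(Q)=\langle a,\alpha\rangle=\langle a',\alpha\rangle .$$
This forces $\langle w\,r(x),\alpha\rangle=0$ for both $x$. As $\alpha$ ranges over an open subset of $w^\perp$, the vector $w\,r(x)$ is a multiple of $w$. Hence the $R_\theta$, $\theta\in S$, coincide. One of them is at distance at least $\frac14\max_{i,j\in S}|u_i-u_j|$ from $P_\theta$. □

For pairwise losses we construct many priors, each of which is vulnerable at its own sample point. Contamination spent on one of them is of little use against the others.

**Proposition 3.2.** *Let $W$ be pairwise with $d=d(W)\ge1$. For every $\varepsilon\in(0,1]$ there is a model $P$ on a finite set with the following property. If $R\in\mathcal T_{\varepsilon'}(P)$ majorizes $\mathcal N_\varepsilon(P)$, then $\varepsilon'\ge c\,\varepsilon^{d/(2d-1)}$.*

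The *proof* has four steps.

1) *A corner.* Take a generic $y$, a set $H$, and a minimal displacing set $J$ with $|J|=d$. Let $\Phi$ be the set of Bayes decisions for $y_H$. They have common losses $a_h$ for $h\in H$. Put $k_\Phi(z)=\min_{a'\in\Phi}\langle a',z\rangle$, and for $u\in[0,\infty)^J$ define
$$\Delta(u)=k_\Phi(y_H+u)-k(y_H+u)\ge0,$$
$$U=\{u\mid \ell_h(y_H+u)>a_h\text{ for some }h\in H\}.$$
By 2.1 we always have $\ell_h(y_H+u)\ge a_h$. Also by 2.1, $U$ is a finite union of sets $\{u\mid u_j>b_j\ \forall j\in J'\}$ with $\emptyset\ne J'\subset J$ and $b_j>0$. In particular, $U$ is closed under increasing $u$ and misses a neighborhood of $0$.

Since $J$ is minimal, those of the sets which contain $y_J$ have $J'=J$. Choose one of them whose corner $b$ is minimal in the componentwise order. Any set of the union which comes arbitrarily close to $b$ contains $y_J$ and has its corner below $b$, so it is the chosen one. Hence there is $\tau\in(0,1]$ such that
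$$u\in U\iff u>b,\qquad\text{whenever }|\log(u_j/b_j)|\le\tau\ \ \forall j\in J. \tag{3.1}$$

We claim that, for some constant $c_0>0$,
$$\Delta(u)=0\quad\text{if }0<u\notin U,\qquad\qquad \Delta(e^\eta b)\ge c_0\eta\quad\text{if }\eta>0. \tag{3.2}$$
For the first part, approximate $u$ from below by vectors $u'$ such that $y_H+u'$ is the restriction of a generic prior. Then $u'\notin U$, so by 2.1 the Bayes decisions for $y_H+u'$ lie in $\Phi$. Now use continuity.

For the second part, consider the nonnegative function $t\mapsto(k_\Phi-k)(ty_H+e^\eta b)$. For $1\le t<e^\eta$ its right derivative is at most
$$-\sum_{h\in H}y_h\bigl(\ell_h(y_H+e^\eta b/t)-a_h\bigr)\le-c_0,$$
because $e^\eta b/t\in U$ and $W$ is finite. Integration gives (3.2).

2) *The model.* Let $m\ge1$ be an integer. Let $I$ consist of those $\kappa\in\mathbb Z^J$ whose first $d-1$ coordinates lie in $\{0,\dots,m-1\}$ and whose coordinates sum to zero. Put
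$$N=|I|=m^{d-1},\qquad \eta=\frac{\tau}{2dm},\qquad A=A_0N,\qquad \pi=\frac{\pi_0}{N^2}.$$
The sample space is $I\cup\{*\}$. For $\kappa\in I$ let
$$p_\theta(\kappa)=\pi\quad(\theta\notin J),\qquad p_j(\kappa)=\pi A\,b_j\,e^{\eta(2\kappa_j+1)}\quad(j\in J),$$
and put the remaining mass on $*$. We choose the constant $A_0$ so large that $(15/A_0)\mathbf 1\notin U$. We then choose $\pi_0\le1/8$ so small that $p_\theta(*)\ge1/2$ for all $\theta$ and $m$.

To each $\kappa\in I$ belongs the prior
$$\alpha^\kappa_h=y_h\quad(h\in H),\qquad\alpha^\kappa_j=A^{-1}e^{-2\eta\kappa_j}\quad(j\in J),$$
with zero weights elsewhere. For $h\in H$ we can write $\alpha^\kappa p(x)=p_h(x)\,(y_H+u^\kappa(x))$, where
$$u^\kappa_j(\kappa')=b_j\,e^{\eta(2(\kappa'_j-\kappa_j)+1)},\qquad u^\kappa_j(*)\le 2e/A_0 .$$
If $\kappa'\ne\kappa$, then $\kappa_j'-\kappa_j\le-1$ for some $j$. By (3.1) and the choice of $A_0$,
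$$u^\kappa(\kappa)=e^\eta b,\qquad e^\eta u^\kappa(x)\notin U\quad\text{for }x\ne\kappa. \tag{3.3}$$

3) *One prior.* Let $\varepsilon_m=4\pi\eta\le\eta/2$. Define $Q^\kappa\in\mathcal N_{\varepsilon_m}(P)$ by contaminating each $P_h$, $h\in H$, with a point mass of size $\varepsilon_m$ at $\kappa$. The other components stay unchanged.

This multiplies $u^\kappa(\kappa)$ by $(1-\varepsilon_m+4\eta)^{-1}\le e^{-\eta}$, and the other $u^\kappa(x)$ by $(1-\varepsilon_m)^{-1}\le e^\eta$. Afterwards none of these vectors is in $U$. The function $k_\Phi$ is the sum of a linear function of the $H$-coordinates and a function of the others. So (3.2) yields
$$B_{\alpha^\kappa}(Q^\kappa)=\sum_xk_\Phi(\alpha^\kappa q^\kappa(x))=\sum_xk_\Phi(\alpha^\kappa p(x))\ge B_{\alpha^\kappa}(P)+c_0\pi\eta. \tag{3.4}$$

4) *All priors.* By (3.2) and (3.3) there is a Bayes procedure $\sigma^\kappa$ for $P$ and $\alpha^\kappa$ with $\sigma^\kappa(x)\in\Phi$ for all $x\ne\kappa$. The functions
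$$\psi_\theta(x)=\sum_{\kappa\in I}\alpha^\kappa_\theta\,\sigma^\kappa_\theta(x)$$
have oscillation at most $C$. For $\theta\in H$, at most one summand differs from $y_\theta a_\theta$ at any $x$. For $\theta\in J$, there are $N$ summands of size $O(1/A)$. Hence every $R\in\mathcal T_{\varepsilon'}(P)$ satisfies
$$\sum_\kappa B_{\alpha^\kappa}(R)\le\sum_\theta R_\theta(\psi_\theta)\le\sum_\kappa B_{\alpha^\kappa}(P)+C\varepsilon' .$$
If $R$ majorizes all $Q^\kappa$, comparison with (3.4) gives $\varepsilon'\ge cN\pi\eta\ge c\,m^{-d}$. Finally, $\varepsilon_m$ is a constant multiple of $m^{-(2d-1)}$. Take the least $m$ with $\varepsilon_m\le\varepsilon$. □

## 4. Mixtures of Standard Loss Functions

In this section and the next, $W$ is pairwise with $d=d(W)\ge1$. Let $\mathcal W$ be the finite family consisting of $W$ and its iterated reductions.

A *problem* is a pair $\omega=(V,\alpha)$, where $V\in\mathcal W$ and $\alpha$ is a strictly positive prior on the parameter set $\Theta_V$ of $V$. Within a given problem, $k$ and $\ell$ refer to $V$, and $\alpha z$ is formed on $\Theta_V$. For $z\in(0,\infty)^\Theta$ put
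$$k^\omega(z)=k(\alpha z),\qquad \ell^\omega_\theta(z)=\alpha_\theta\,\ell_\theta(\alpha z),$$
with $\ell^\omega_\theta=0$ for $\theta\notin\Theta_V$.

A *mixture* is a finite measure $\lambda$ on problems which, for each $V$, is absolutely continuous in $\alpha$ and has bounded support. Let $k^\lambda$ and $\ell^\lambda$ be the $\lambda$-integrals of $k^\omega$ and $\ell^\omega$. For fixed $z$, the vector $\alpha z$ is generic for almost every problem. Thus, as in [3, Sect. 6], $\ell^\lambda$ is continuous on $(0,\infty)^\Theta$, and
$$\langle\ell^\lambda(z),z'\rangle\ge k^\lambda(z'),\quad\text{with equality for }z'=z. \tag{4.1}$$

Let $R$ be an experiment on a finite set with strictly positive probabilities, and let $Z$ be the set of its density vectors $r(x)$. Fix $s\in(0,1]$ and put
$$z^s=z+s|z|\mathbf 1,\qquad N=s^{-(d-1)/d},$$
$$\mu_\theta=\max_{z\in Z}\ell^\lambda_\theta(z),\qquad\delta=\sum_\theta\mu_\theta-k^\lambda(\mathbf 1).$$

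We must distinguish the orders of magnitude within a prior. Let $\gamma_0=\frac12\min\Gamma$. A *cut* of $\omega$ is a nonempty set $H\subset\Theta_V$ such that $\alpha_j<\gamma_0\alpha_i$ for all $i\in H$ and $j\in\Theta_V\setminus H$. The cuts are nested, and $\Theta_V$ is one of them. The smallest cut is the *head*. By sorting the weights one sees that
$$\alpha_i\ge\gamma_0^{\,n}\alpha_j\quad\text{for all }i\text{ in the smallest cut containing }j. \tag{4.2}$$
In particular, $\alpha_h\ge c|\alpha|$ on the head.

A problem is *live* for $R$ if $\ell_h(\alpha z^s)\ne\ell_h(\alpha)$ for some $z\in Z$ and some $h$ in its head.

**Proposition 4.1.** *If $\lambda$-almost every problem is live for $R$, then $\int|\alpha|\,d\lambda\le CN\delta$.*

We prepare the proof by four lemmas. For $i\in\Theta$ define $v^i$ by
$$v^i_\theta=\min_{z\in Z}z_\theta/z_i .$$
Then $v^i_i=1$. We have $v^i\le\mathbf 1$ because $\sum_xr(x)=\mathbf 1$, and consequently $v^i\le z^s/z^s_i$ for all $z\in Z$.

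**Lemma 4.2.** *We have $\delta\ge0$. For $i\in\Theta$ and $z\in Z\cup\{v^i\}$,*
$$\int|\ell^\omega_i(z)-\ell^\omega_i(\mathbf 1)|\,d\lambda\le n\delta .$$

*Proof.* For each $\theta$ there is $z\in Z$ with $v^i\le z/z_i$ and equality in coordinate $\theta$. By 2.1, $\ell^\lambda_\theta(v^i)\le\ell^\lambda_\theta(z)\le\mu_\theta$. On the other hand, $\sum_\theta\ell_\theta^\lambda(v^i)\ge k^\lambda(\mathbf 1)$ by (4.1). So $\delta\ge0$ and $\ell^\lambda_i(v^i)\ge\mu_i-\delta$.

Again by 2.1, the differences $\ell^\omega_i(z)-\ell^\omega_i(v^i)$, $z\in Z$, and $\ell^\omega_i(\mathbf 1)-\ell^\omega_i(v^i)$ are nonnegative. The integral of the first is at most $\delta$. The integrals of the second, summed over $i$, are at most
$$k^\lambda(\mathbf 1)-\sum_i(\mu_i-\delta)=(n-1)\delta .$$
The triangle inequality finishes the proof. □

From now on we discard the null set of problems for which $\alpha$, or some $\alpha z$ or $\alpha z^s$ with $z\in Z$, is not generic. Let $a=\ell(\alpha)$ be the decision taken without data. Call $i\in\Theta_V$ *active* if $\ell_i(\alpha v^i)\ne a_i$. A cut is *quiet* if it has no active element.

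**Lemma 4.3.** *Let $H$ be a quiet cut, $z\in Z$, and $y=\alpha z^s$. Then $\ell_i(y_H)=a_i$ for $i\in H$. Hence every decision which agrees with $a$ on $H$ is Bayes for $y_H$.*

*Proof.* For $i\in H$, Lemma 2.1 gives
$$\ell_i(y_H)\ge\ell_i((\alpha v^i)_H)=\ell_i(\alpha v^i)=a_i .$$
The first equality holds because $\alpha_jv^i_j<\gamma_0\alpha_i$ for $j\notin H$. A Bayes decision for $y_H$ has the losses $\ell_i(y_H)$ on $H$, and it cannot be worse than $a$. So equality holds throughout. □

The next lemma attaches to a live problem an orthant of likelihood ratios of dimension at most $d$. The set $Z$ reaches into this orthant to a definite depth.

**Lemma 4.4.** *Let $\omega$ be live with quiet head $H$. There are $h\in H$, a set $J\subset\Theta_V\setminus H$ with $1\le|J|\le d$, and numbers $\beta_j=\gamma_j\alpha_h/\alpha_j$ with $\gamma_j\in\Gamma$ for $j\in J$, such that the following hold with $\beta^*=\max_j\beta_j$.*

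1) *We have $2\le\beta_j\le2/s$, and some $z\in Z$ satisfies $z_j/z_h>\beta_j(1+s\beta^*/2)$ for all $j\in J$.*

2) *No quiet cut contains $J$.*

3) *If $H'$ is a quiet cut and $z'\in Z$ satisfies $z'_j/z'_h>\beta_j$ for all $j\in J\setminus H'$, then $\ell_i(\alpha z')\ne a_i$ for some $i\in H'$.*

*Proof.* Let $z$ witness that $\omega$ is live, and put $y=\alpha z^s$. By 4.3 and 2.1, the set $\Theta_V\setminus H$ displaces $H$ at $y$. Take a minimal displacing subset $J$, and $h\in H$ with
$$\ell_h(y_{H\cup J})>a_h. \tag{4.3}$$
By 2.2, $|J|\le d$. For $j\in J$ we have $y_j>y_h\min\Gamma$, since otherwise $j$ could be omitted by 2.1. Let $\gamma_j$ be the largest element of $\Gamma$ with $y_j>\gamma_jy_h$.

ad 1): Since $H$ is a cut, $\beta_j\ge2$. From $z_j+s|z|>\beta_j(z_h+s|z|)$ we therefore get
$$z_j>\beta_j(z_h+s|z|/2).$$
For the largest $\beta_j$ this implies $|z|\ge\beta^*z_h$ and $\beta^*\le2/s$. Substitute the former into the last display.

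ad 2): Every cut contains $H$. If a quiet cut $H'$ contained $J$, then $\ell_h(y_{H\cup J})\le\ell_h(y_{H'})=a_h$, contrary to (4.3).

ad 3): Let $y'$ be the multiple of $\alpha z'$ with $y'_h=y_h$. If the assertion fails, the Bayes decision for $y'$ agrees with $a$ on $H'$. By 4.3 it is Bayes for $y_{H'}$, and by 2.1 also for $y''=y'\vee y_{H'}$. Thus $\ell_h(y'')\le a_h$.

However, $y''_h=y_h$, we have $y''\ge y$ on $H'$, and $y''_j>\gamma_jy_h$ on $J\setminus H'$. So $\ell_h(y'')\ge\ell_h(y_{H\cup J})$ by 2.1, contrary to (4.3). □

It remains to meet all these orthants with few points of $Z$. The second part of the following lemma serves to avoid logarithmic factors in the result.

**Covering Lemma 4.5.** *Let $2\le\nu\le d$ and $0<\eta\le\sigma\le1$. Let $Y\subset\mathbb R^\nu$ be finite, and let $E$ be a subset of an axis-parallel unit cube. Assume that for every $x\in E$ there is $u\in Y$ with $u>x+\eta\mathbf 1$.*

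1) *There is $Y_0\subset Y$ with $|Y_0|\le C\eta^{-(\nu-1)}$ such that every $x\in E$ is exceeded in all coordinates by a point of $Y_0$.*

2) *There are $Y_1,Y_2\subset Y$ with $|Y_1|\le C\sigma^{-(\nu-1)}$ and $|Y_2|\le C\sigma\eta^{-(\nu-1)}$ such that every $x\in E$ is exceeded either in the first $\nu-1$ coordinates by a point of $Y_1$, or in all coordinates by a point of $Y_2$.*

*Proof.* A bar denotes projection onto the first $\nu-1$ coordinates. For $\xi\in\eta\mathbb Z^{\nu-1}$, select among the $u\in Y$ with $\bar u\ge\xi$, if there are any, one with the largest last coordinate. If $x\in E$ and $\bar x<\xi\le\bar x+\eta\mathbf 1$, the selected point exists and exceeds $x$. Hence $C(\sigma/\eta)^{\nu-1}$ points serve all $x\in E$ with $\bar x$ in a given cube of side $\sigma$. The case $\sigma=1$ is 1).

Call $\xi\in\sigma\mathbb Z^{\nu-1}$ covered if $\bar u\ge\xi$ for some $u\in Y$. Put into $Y_1$ one such $u$ for each covered $\xi$ within sup-distance $\sigma$ of the projected unit cube.

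Given $x\in E$, take the $\xi$ with $\xi\le\bar x<\xi+\sigma\mathbf 1$. It is covered. If $\xi+\sigma\mathbf 1$ is covered too, then $Y_1$ serves $x$. Otherwise $\xi$ is the last covered point of the line $\xi+\sigma\mathbb Z\mathbf 1$. At most $C\sigma^{-(\nu-2)}$ such lines occur. So the remaining $\bar x$ lie in that many cubes of side $\sigma$, and the first paragraph supplies $Y_2$. □

*Proof of Proposition 4.1.* By the *weight* of a set of problems we mean the integral of $|\alpha|$ over it. Nonzero differences of losses are bounded away from zero. Lemma 4.2 therefore has two consequences, for each $t\ge1$:

(A) The problems having an active $i$ with $\alpha_i\ge c|\alpha|/t$ have weight at most $Ct\delta$.

(B) For fixed $z\in Z$, the problems having an $i$ with $\ell_i(\alpha z)\ne a_i$ and $\alpha_i\ge c|\alpha|/t$ have weight at most $Ct\delta$.

By (A), the problems whose head is not quiet have weight at most $C\delta$. To each of the others we assign $h,J,\beta$ by 4.4. There are finitely many choices, governed by linear inequalities in $\alpha$, so the assignment can be made measurable. It suffices to treat one pair $(h,J)$.

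If $J=\{j\}$, a point of $Z$ maximizing $z_j/z_h$ satisfies the hypothesis of part 3) of 4.4 for all these problems, with $H'$ the head. By (B) their weight is at most $C\delta$.

Now let $|J|\ge2$, so that $d\ge2$. For $(m_j)\in\mathbb Z^J$, let $w$ be the weight of the problems with $2^{m_j}\le\beta_j<2^{m_j+1}$ for all $j\in J$, and assume that there are such problems. Put
$$t_-=\min_j2^{m_j},\qquad t_+=\max_j2^{m_j},\qquad\eta=st_+/2\le1 .$$
Note that $\alpha_j\ge c|\alpha|2^{-m_j}$. By part 1) of 4.4 and the inequality $\log_2(1+\eta)\ge\eta$, the Covering Lemma applies to the vectors $(\log_2\beta_j)_{j\in J}$ and the set
$$Y=\{(\log_2(z_j/z_h))_{j\in J}\mid z\in Z\}.$$
We derive three bounds on $w$.

a) The smallest cut containing $J$ is not quiet. By (4.2) and (A), $w\le C\delta\,t_+$.

b) Apply part 3) of 4.4, with $H'$ the head, to the points of $Y_0$. By (B), $w\le C\delta\,\eta^{-(d-1)}$.

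c) Order $J$ so that its last element $j$ has $2^{m_j}=t_-$. Let $H'$ be the smallest cut containing $j$. On it we have $\alpha_i\ge c|\alpha|/t_-$. The problems for which $H'$ is not quiet have weight at most $C\delta t_-$ by (A). Of the others, those served by $Y_1$ have weight at most $C\delta t_-|Y_1|$, by part 3) of 4.4 and (B). Those served by $Y_2$ have weight at most $C\delta|Y_2|$, as in b). Thus
$$w\le C\delta\bigl(t_-\sigma^{-(d-1)}+\sigma\eta^{-(d-1)}\bigr)\qquad(\eta\le\sigma\le1).$$
The choice $\sigma=(t_-\eta^{d-1})^{1/d}\ge\eta$ gives
$$w\le C\delta\,t_-^{1/d}\,\eta^{-(d-1)^2/d}.$$
If this $\sigma$ exceeds $1$, the same bound follows from b).

Since $s^{-(d-1)}=N^d$, the three bounds read
$$w\le CN\delta\cdot\min\Bigl\{\frac{t_+}N,\ \Bigl(\frac N{t_+}\Bigr)^{d-1},\ \Bigl(\frac{t_-}N\Bigr)^{1/d}\Bigl(\frac N{t_+}\Bigr)^{(d-1)^2/d}\Bigr\}.$$
The smaller of the first two entries is at most $N/t_+$. Let $D=(d-1)^2+d$. The geometric mean of the first and third entries, with weights $(d-1)^2/D$ and $d/D$, equals $(t_-/N)^{1/D}$. Therefore
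$$w\le CN\delta\cdot2^{-\max_j|m_j-\log_2N|/D}.$$
The sum of these bounds over $(m_j)\in\mathbb Z^J$ is at most $CN\delta$. □

## 5. The Upper Bound

**Theorem 5.1.** *Let $W$ be pairwise with $d=d(W)\ge1$, and let $0<\varepsilon\le1$. For every model $P$ on any measurable space, some $R\in\mathcal N_{\varepsilon'}(P)$ with $\varepsilon'\le C\varepsilon^{d/(2d-1)}$ majorizes $\mathcal T_\varepsilon(P)$.*

We may assume $\varepsilon$ small, since $\varepsilon'=1$ is always possible. Put $s=\varepsilon^{d/(2d-1)}$, so that $N\varepsilon=s$. Until the last step of the proof, $P$ lives on a finite set and has strictly positive probabilities. For a problem $\omega$ write
$$B^\omega(Q)=\sum_xk^\omega(q(x)),\qquad\bar B^\omega=\max_{Q\in\mathcal T_\varepsilon(P)}B^\omega(Q).$$
The first is continuous in $(\alpha,Q)$, and the second in $\alpha$.

Call $\omega$ *regular* for $R$ if $\alpha$ and all $\alpha\,r(x)^s$ are generic and no ratio $\alpha_j/\alpha_i$ equals $\gamma_0$. We first take care of the live problems. Which problems are live depends on the experiment we are looking for, so we use a fixed point argument.

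**Lemma 5.2.** *Let $\varepsilon_1=C_1s<1$, with a sufficiently large constant $C_1$. There is $R\in\mathcal N_{\varepsilon_1}(P)$ such that $B^\omega(R)\ge\bar B^\omega$ for every problem which is regular and live for $R$.*

*Proof.* Suppose that for each $R$ in the compact convex set $\mathcal N=\mathcal N_{\varepsilon_1}(P)$ there is a problem which is regular, is live, and has $B^\omega(R)<\bar B^\omega$. Together, these conditions define an open set of pairs $(\alpha,R)$. So there are a finite open cover $(O_m)$ of $\mathcal N$ and mixtures $\lambda_m$, each uniform on a small ball of priors, such that the conditions hold for all $R\in O_m$ and $\lambda_m$-almost all problems. With a subordinate partition of unity $(\phi_m)$, put $\lambda_R=\sum_m\phi_m(R)\lambda_m$.

The map $R\mapsto G(R)=(\ell^{\lambda_R}(r(x)))_x$ is continuous on $\mathcal N$. Apply Brouwer's theorem to the map sending $R$ to the point of $\mathcal N$ nearest to $r+G(R)$. This is the usual proof of the variational inequality of [6]. At a fixed point $R$, with $\lambda=\lambda_R$, we have
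$$\sum_x\langle\ell^\lambda(r(x)),q(x)-r(x)\rangle\le0\qquad\forall\,Q\in\mathcal N. \tag{5.1}$$

We use the notation of Sect. 4 for this $R$ and $\lambda$, and put
$$S=\sum_x\langle\ell^\lambda(r(x)),r(x)\rangle=\int B^\omega(R)\,d\lambda,\qquad S_P=\sum_x\langle\ell^\lambda(r(x)),p(x)\rangle .$$
In (5.1), let $Q_\theta$ carry all its contamination at a point where $\mu_\theta$ is attained. This gives
$$S\ge(1-\varepsilon_1)S_P+\varepsilon_1\bigl(k^\lambda(\mathbf 1)+\delta\bigr).$$
By concavity and homogeneity, $k^\lambda(\mathbf 1)\ge S$. Since $\delta\ge0$, it follows that
$$S\ge S_P+\varepsilon_1\delta. \tag{5.2}$$

For almost every problem, $x\mapsto\ell(\alpha r(x))$ is a procedure with values in $V$. Its risk changes by at most $C\varepsilon|\alpha|$ when $P$ is replaced by an element of $\mathcal T_\varepsilon(P)$. Hence
$$\bar B^\omega\le\sum_x\langle\ell^\omega(r(x)),p(x)\rangle+C\varepsilon|\alpha| .$$
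Integrate, and use Proposition 4.1 and (5.2). If $C_1$ is large enough,
$$\int\bar B^\omega\,d\lambda\le S_P+C\varepsilon N\delta\le S_P+\varepsilon_1\delta\le\int B^\omega(R)\,d\lambda .$$
This contradicts the fact that $B^\omega(R)<\bar B^\omega$ almost everywhere. □

*Proof of Theorem 5.1.* 1) Take $R$ from 5.2, and let $R^s$ have the density vectors $r(x)^s/(1+ns)$. Then $R^s\in\mathcal N_{\varepsilon_1+ns}(P)$. It arises from $R$ by a randomization, which sometimes replaces the observation by a draw from $\frac1n\sum_\theta R_\theta$. So $B^\omega(R^s)\ge B^\omega(R)$ for all problems.

2) We show $B^\omega(R^s)\ge\bar B^\omega$ for all problems, by induction on $|\Theta_V|$. By continuity we may assume $\omega$ regular for $R$. If it is live, Lemma 5.2 applies.

Otherwise let $H$ be its head and $a=\ell(\alpha)$. Since $H$ is a cut, $\ell_h(\alpha_H)=a_h$ for $h\in H$. Since $\omega$ is not live, all Bayes decisions under $R^s$ agree with $a$ on $H$, and so they are Bayes for $\alpha_H$. Censoring all other decisions thus costs nothing under $R^s$, and it cannot lower the Bayes risk under any $Q$.

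Let $\omega'$ consist of the reduction of $V$ by $\alpha_H$ and the remaining weights of $\alpha$. We have shown
$$B^\omega(R^s)=\langle a,\alpha_H\rangle+B^{\omega'}(R^s),\qquad\bar B^\omega\le\langle a,\alpha_H\rangle+\bar B^{\omega'} .$$
If $H=\Theta_V$, the terms with $\omega'$ are absent; this starts the induction. Otherwise the induction hypothesis applies to $\omega'$.

The case $V=W$, extended by continuity to priors with zero weights, says that $R^s$ majorizes $\mathcal T_\varepsilon(P)$.

3) Now let $P$ be arbitrary. Put $\bar P=\frac1n\sum_\theta P_\theta$ and $\tilde P_\theta=(1-\varepsilon)P_\theta+\varepsilon\bar P$. The densities $d\tilde P_\theta/d\bar P$ lie in $[\varepsilon,n]$. So there is a finite partition into sets $X_m$ of positive $\bar P$-measure, on each of which every density varies by a factor of at most $1/(1-\varepsilon)$, up to null sets.

Let $P'$ be the experiment induced by $\tilde P$ on this partition. By 1) and 2), some $R'\in\mathcal N_{Cs}(P')$ majorizes $\mathcal T_\varepsilon(P')$. Put
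$$\hat R_\theta=\sum_mR'_\theta(m)\,\bar P(\,\cdot\mid X_m).$$
Then $\hat R_\theta\ge(1-Cs)(1-\varepsilon)\tilde P_\theta\ge(1-Cs-2\varepsilon)P_\theta$.

For $Q\in\mathcal T_\varepsilon(P)$, let $Q'$ be induced on the partition by $((1-\varepsilon)Q_\theta+\varepsilon\bar P)$. It is a randomization of $Q$ and belongs to $\mathcal T_\varepsilon(P')$. As $\hat R$ is a randomization of $R'$, we obtain
$$B_\alpha(Q)\le B_\alpha(Q')\le B_\alpha(R')\le B_\alpha(\hat R)\qquad\forall\,\alpha. \qquad\square$$

## 6. List Classification and Other Examples

Propositions 3.1 and 3.2 and Theorem 5.1 combine as follows.

**Theorem 6.1.** *Let $W$ be a finite loss matrix without a uniformly best decision. There are $c,C>0$, depending only on $W$, such that the following hold for $0<\varepsilon\le1$.*

1) *If $W$ is not pairwise, then $c\le\rho_W(\varepsilon)\le1$.*

2) *If $W$ is pairwise with displacement number $d$, then*
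$$c\,\varepsilon^{d/(2d-1)}\le\rho_W(\varepsilon)\le C\,\varepsilon^{d/(2d-1)} .$$

*Both statements remain true if either or both of the neighborhoods in the definition of $\rho_W$ are replaced by total variation neighborhoods.*

In particular, if the required radius tends to zero at all, it is $o(\sqrt\varepsilon)$. The first example below shows that no exponent larger than $\frac12$ is valid for all pairwise losses.

*1) List classification.* Let $1\le d\le n-1$. A decision is a list of $d$ hypotheses. The loss is $1$ if the true one is missing from the list, and $0$ otherwise. Here $k(y)$ is the sum of the $n-d$ smallest coordinates of $y$, so the loss is pairwise with $\Gamma=\{1\}$.

For generic $y$ and $h\in S$, we have $\ell_h(y_S)=1$ iff at least $d$ elements of $S$ outweigh $h$. A minimal displacing set therefore has at most $d$ elements. It has exactly $d$ when $H$ consists of the lightest hypothesis. Hence
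$$\rho_W(\varepsilon)\asymp\varepsilon^{d/(2d-1)} .$$
The case $d=1$ is the classification problem of [3]. It is the only list length for which a constant multiple of $\varepsilon$ suffices.

*2) Classification with abstention.* Add to the classification problem a decision with constant loss $t$, where $0<t<1-1/n$. It is the only Bayes decision near the uniform prior, so it is essential. It is then adjacent to some other decision, from which it differs in all $n$ coordinates. For $n\ge3$, therefore, $\rho_W(\varepsilon)$ stays away from zero.

*3) A composite alternative.* For testing $\{1\}$ against $\{2,3\}$ we have $W=\{(0,1,1),(1,0,0)\}$. The two decisions are adjacent and differ in three coordinates. Again $\rho_W(\varepsilon)$ stays away from zero.

One reason to insist on all priors is that the posterior after one observation is the prior for the next. Majorization therefore carries over to independent samples, as in the binary theory.

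**Corollary 6.2.** *Let $W$, $P$ and $R$ be as in Theorem 5.1. For every sample size $m$, every prior $\alpha$, and all $Q^1,\dots,Q^m\in\mathcal T_\varepsilon(P)$,*
$$B_\alpha(Q^1\otimes\dots\otimes Q^m)\le B_\alpha(R^{\otimes m}).$$

*Proof.* If $F$ is an experiment with density vector $f$, Fubini's theorem gives $B_\alpha(Q\otimes F)=\int B_{\alpha f}(Q)$. Replace the factors by $R$ one at a time. □

Our statements concern risks; we do not claim that the Bayes procedures of $R$ are minimax. The rates are worst-case rates over $P$: the model of Proposition 3.1 is fixed, but that of Proposition 3.2 depends on $\varepsilon$. We have not determined the best constants.
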